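# Sharp limits of distance correlation post-selection for quantile model averaging with nonignorable nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Deng and Wang (2025) propose to prepare candidate models by a greedy algorithm that keeps a covariate when it raises the joint distance correlation with the observed outcome. We determine the limits of this rule for independent standard normal covariates. Suppose the outcome depends on one index with coefficients proportional to $j^{-\alpha}$, and let $k$ be its generative exponent. With many active covariates, the population algorithm recovers them exactly if $\alpha\le 1/(4k)$, and otherwise keeps a bounded number of them. The sample algorithm does the same when the screened set has room for all active covariates and its size is at most a small power of $n$. No dimension-dependent rescaling that always rejects independent noise improves this threshold. We also treat $p=O(n)$ covariates screened down to order $n/\log n$. For finitely many indices with uniformly square-summable loadings and a nonvanishing linear component, the sample algorithm again keeps a bounded number of covariates. On the homoscedastic simulation design of Xiong et al., every quantile predictor built on its output therefore has excess risk bounded away from zero.

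**Keywords:** Distance correlation, Grouped variable importance, Missing not at random, Model averaging, Sharp threshold.

## 1 Introduction

Model averaging is a standard tool for predicting conditional quantiles (Lu and Su 2015). Its optimality is relative to a candidate set, which in high dimensions has to be built from the data. A common first step is to rank the covariates by their distance correlation with the outcome (Székely et al. 2007; Li et al. 2012).

Xiong, Deng and Wang (2025), hereafter XDW, develop semiparametric model averaging (SMA) for quantile regression with nonignorable nonresponse. Their theory requires a correct candidate for the response mechanism, and their parsimony theorem also requires one for the conditional quantile function (CQF). To prepare the candidates, they propose to follow marginal screening with a greedy post-selection (GPS) algorithm. It adds and deletes covariates according to the sign of the grouped variable importance (GVI), the resulting change in joint distance correlation. The motivation is that GVI should be positive for influential covariates and nonpositive for the others. XDW support this by simulations with a few nonzero coefficients of similar size.

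Several earlier results bear on this motivation. Kong et al. (2015) prove that appending an independent vector cannot increase distance covariance, and they base a stopping rule on that fact. Song et al. (2012) select features by greedily maximizing kernel dependence. Closest to our work, Liu and Ruan (2024) construct examples in which maximizing kernel dependence omits a necessary feature. The effect of dimension has also been studied. Dueck et al. (2014) give exact formulas and limits for jointly Gaussian vectors. Székely and Rizzo (2013), Zhu et al. (2020) and Yan and Zhang (2023) show how low-order moments govern high-dimensional distance and kernel statistics. Xu et al. (2026) study marginal distance screening in Gaussian single-index models. To our knowledge, none of these works locates the boundary between success and failure of the greedy rule, or controls it over data-selected sets of size close to $n$.

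The objective of this paper is to do both for independent standard normal covariates. There are three results.

1. For a single-index outcome with generative exponent $k$, a large set accepts a covariate when its squared coefficient exceeds about $1-1/(2k)$ times the average over the set. For coefficients $j^{-\alpha}$ this gives the sharp threshold $\alpha=1/(4k)$. It holds in the population, and in the sample for small screened sets (Theorem 1).
2. This threshold is optimal among all rescalings of distance covariance that always reject noise. If noise need only be rejected in one model of generative exponent one, the optimal threshold for $k\ge2$ is $1/(2k)$ (Theorem 2).
3. For uniformly square-summable loadings with a nonvanishing linear component, the sample algorithm keeps boundedly many covariates at the dimensions used by XDW (Theorem 3). Here the response mechanism may be any function of the outcome and finitely many indices.

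These results do not contradict the optimality theorem of XDW, which compares weights within a given candidate set. They limit what any weighting method can achieve after GPS.

Section 2 describes the model and expands the GVI. Section 3 establishes the thresholds. Section 4 treats large screened sets. All proofs are in the Appendix.

## 2 Model and grouped variable importance

### 2.1 Model specification

We observe $n$ independent copies of $(x,r,\bar y)$, where $x\in\mathbb R^p$, $r$ is the response indicator and $\bar y=ry$. The model of XDW is
$$
y=\beta^\top x+\varepsilon,\qquad \Pr(\varepsilon\le0\mid x)=\tau, \tag{2.1}
$$
$$
\Pr(r=1\mid x,y)=\{1+\exp(\varphi_0+\varphi^\top x+\gamma y)\}^{-1}. \tag{2.2}
$$
Our theorems also allow other outcome laws and mechanisms. The final prediction risk (FPR) of a fitted predictor $\hat Q$ is $E\rho_\tau\{y-\hat Q(x)\}$, where $\rho_\tau$ is the check loss and the expectation is over a new complete observation.

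We write $c,C$ for positive constants, $(a)_m$ for the rising factorial, $\mathrm{He}_m$ for the probabilists' Hermite polynomials, and $g_d=\Gamma\{(d+1)/2\}/\Gamma(d/2)$.

### 2.2 Greedy post-selection

Let $\mathcal V^2$ be the squared distance covariance of Székely et al. (2007). For $S\subset\{1,\dots,p\}$, put
$$
D(S)=\frac{\mathcal V^2(x_S,\bar y)}{\mathcal V(x_S,x_S)\,\mathcal V(\bar y,\bar y)},\qquad D(\emptyset)=0,
$$
and let $\hat D$ be the usual V-statistic version. Thus $D$ is the squared distance correlation. Squaring does not change any greedy step below.

GPS first forms the screened set $\hat{\mathcal F}_n$ of the $d_n$ indices with the largest $\hat D(\{j\})$. Starting from a subset of $\hat{\mathcal F}_n$, it adds a covariate if this increases $\hat D$, and otherwise deletes covariates as long as $\hat D$ does not decrease. It stops after finitely many moves at a set $S$ such that
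$$
\hat D(S\cup\{j\})\le \hat D(S)\quad(j\in\hat{\mathcal F}_n\setminus S),\qquad
\hat D(S\setminus\{j\})<\hat D(S)\quad(j\in S). \tag{2.3}
$$
We call any $S\subset\hat{\mathcal F}_n$ satisfying (2.3) a *sample terminal set*. A *population terminal set* is defined likewise, with $D$ in place of $\hat D$ and any superset of the active set in place of $\hat{\mathcal F}_n$. Our results cover all terminal sets, so they hold for every initial set and every order of moves.

### 2.3 Expansion of the grouped variable importance

We use the following conditions.

**(A1)** $x\sim N(0,I_p)$ and $Ey^4\le C$.

**(A2)** $(y,r)$ is independent of $x$ given $z=b^\top x$, where $\|b\|=1$. The law of $(z,\bar y)$ is fixed, and $z$ and $\bar y$ are dependent.

Condition (A1) gives the covariate law of the main simulation of XDW. Condition (A2) covers (2.1)–(2.2) when $\varepsilon$ is independent of $x$ and $\varphi$ is a multiple of $\beta$. Define
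$$
k=\min\{m\ge1:E(\mathrm{He}_m(z)\mid\bar y)\not\equiv0\},\qquad \theta=1-\frac1{2k},\qquad v_S=\sum_{j\in S}b_j^2 .
$$
The integer $k$ is the generative exponent of Damian et al. (2024). A linear model with independent error and $\varphi=0$ has $k=1$. A fully observed scale effect $y=(1+z^2)\varepsilon$ with normal $\varepsilon$ has $k=2$. The number $v_S$ is the share of the signal that $S$ retains.

**Lemma 1.** *Under (A1)–(A2), for $|S|=d\ge1$,*
$$
\mathcal V^2(x_S,\bar y)=g_d\sum_{m\ge k}\frac{\eta_m v_S^m}{(d/2)_m}. \tag{2.4}
$$
*The $\eta_m$ depend only on the law of $(z,\bar y)$, with $\eta_k>0$ and $\sum_m|\eta_m|/(1/2)_m<\infty$. The sum is positive whenever $v_S>0$.*

For the denominator of $D$ we use the Gaussian distance variance formula of Dueck et al. (2014). In series form it reads
$$
\mathcal V^2(x_S,x_S)=\frac{g_d^2A_d}{d},\qquad
A_d=8\sum_{m\ge1}\frac{(-1/2)_m^2\,(1-2\cdot4^{-m})}{m!\,(d/2+1)_{m-1}}, \tag{2.5}
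$$
with $A_1=4(\pi/3+1-\sqrt3)$. Put
$$
\Lambda(d)=(dA_d)^{1/2}\prod_{i=1}^{k-1}(d+2i),\qquad \lambda_d=\frac1k\log\frac{\Lambda(d+1)}{\Lambda(d)} .
$$

**Lemma 2.** *Assume (A1)–(A2).*

*(i) For all $d\ge1$, $c/d\le\lambda_d\le\theta\log(1+1/d)$ and $\lambda_d=\theta/d+O(d^{-2})$.*

*(ii) Let $|S|=d$, $v_S>0$, $j\notin S$ and $\bar v=(v_S+b_j^2)/d$. If $\bar v$ is below a small constant, then*
$$
\frac1k\log\frac{D(S\cup\{j\})}{D(S)}
=\{1+O(\bar v)\}\log\Big(1+\frac{b_j^2}{v_S}\Big)-\{1+O(\bar v)\}\lambda_d . \tag{2.6}
$$
*All constants depend only on the law of $(z,\bar y)$.*

Since $\bar v\le1/d$, (2.6) applies to every large set. Such a set accepts $x_j$ when $b_j^2$ exceeds $\{\theta+o(1)\}v_S/d$. For $k=1$, a coefficient must reach about $1/\sqrt2$ times the root mean square of those already selected. This hurdle does not shrink as $n$ grows.

## 3 Sharp threshold for post-selection

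We now specify the coefficients and, for the sample statements, the dimensions.

**(A3)** $|b_j|\propto j^{-\alpha}$ for $j\in T=\{1,\dots,s\}$ and $b_j=0$ otherwise, where $\alpha\ge0$ is fixed.

**(A4)** $s\le d_n\le n^{\nu}$ and $d_n\le p\le n^C$, where $1/\nu=10(\alpha+1)(k+1)+15$.

Polynomial decay is the customary design in the model averaging literature, and XDW take $\alpha=1$. We have not optimized $\nu$.

**Theorem 1 (Sharp threshold).** *Under (A1)–(A3), there are constants $s_0$ and $K$, depending only on $\alpha$ and the law of $(z,\bar y)$, such that:*

*(i) if $\alpha\le1/(4k)$ and $s\ge s_0$, the only population terminal set is $T$;*

*(ii) if $\alpha>1/(4k)$, every population terminal set has at most $K$ elements.*

*If (A4) also holds, then with probability tending to one, $T\subset\hat{\mathcal F}_n$ and both statements hold for sample terminal sets.*

The algorithm thus passes directly from exact recovery to keeping a bounded number of covariates. Just above the threshold, it loses almost the whole signal.

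**Corollary 1.** *Assume (A1)–(A4) and (2.1)–(2.2), with $\beta$ a fixed nonzero multiple of $b$, $\varphi=0$, and $\varepsilon$ independent of $x$ with a fixed law. Let $1/4<\alpha\le1/2$ and $s\to\infty$. Every fitted predictor that depends only on the covariates returned by GPS satisfies*
$$
\mathrm{FPR}\ge\min_{m\in\mathbb R}E\rho_\tau(y-m)-o_p(1).
$$

Such a predictor is asymptotically no better than a constant, although screening has retained every active covariate.

One might try to repair GVI by changing its normalization. For positive weights $\omega_d$, replace $D(S)$ by
$$
D_\omega(S)=\omega_{|S|}\mathcal V^2(x_S,\bar y).
$$
This class includes distance correlation, distance covariance, and every rule that compares their relative increments with a threshold depending on $|S|$. In a model whose only active covariate is $x_1$, we say that $\omega$ *rejects noise* if $D_\omega(\{1,\dots,d\})$ is nonincreasing in $d$.

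**Theorem 2 (Optimal rescaling).** *Assume (A1)–(A3), and consider either of two requirements.*

*(a) $\omega$ rejects noise in every model (2.1)–(2.2) with $y=x_1+\varepsilon$, bounded independent error and $\varphi=0$. Put $\alpha_*=1/(4k)$.*

*(b) $k\ge2$, and $\omega$ rejects noise in at least one model that satisfies (A1)–(A2) with $z=x_1$ and generative exponent one. Put $\alpha_*=1/(2k)$.*

*If $\omega$ meets the requirement and $\alpha>\alpha_*$, then for large $s$ no population terminal set of $D_\omega$ contains $T$. Conversely, $\omega_d=1$ meets (a) and $\omega_d=d/g_d$ meets (b). For these weights, $T$ is the only population terminal set when $\alpha\le\alpha_*$ and $s$ is large.*

The proof of case (a) uses mechanisms with very low response rates. Case (b) shows that a barrier remains for $k\ge2$ even if the rule is calibrated only on the fully observed Gaussian linear model.

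## 4 Asymptotic behavior with a large screened set

XDW take $d_n=\lfloor2n/(3\log n)\rfloor$, which is far outside (A4). We now reach this size, and allow several indices and a law that varies with $n$. Define the linear scores
$$
\ell_j=2\int\mathrm{Cov}\{x_j,I(\bar y>u)\}^2\,du,\qquad \ell=\sum_{j=1}^p\ell_j .
$$

**(B1)** $(y,r)$ is independent of $x$ given $z=B^\top x$, where $B$ is a $p\times q$ matrix with orthonormal columns and $q$ is fixed.

**(B2)** The rows $b_j^\top$ of $B$ satisfy $\lim_{J\to\infty}\sup_n\sum_{j>J}\|b_j\|^2=0$.

**(B3)** $\liminf_n\ell>0$.

**(B4)** $d_n\to\infty$, $d_n\le p\le n^C$ and $d_n\log(ep/d_n)=o(n/\sqrt{\log n})$.

Condition (B1) imposes no parametric form on the response mechanism. Condition (B2) makes the loadings uniformly square-summable. Condition (B3) is the multi-index version of $k=1$, since $\ell_j=0$ exactly when $E(x_j\mid\bar y)=0$. Condition (B4) holds when $p=O(n)$ and $d_n\asymp n/\log n$.

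**Theorem 3 (Bounded selection).** *Under (A1) and (B1)–(B4), there is a constant $K$ such that, with probability tending to one, every sample terminal set has at most $K$ elements.*

The proof rests on an identity for the sum of all deletion effects. On a large set, these effects add up to about half of the sample distance covariance. A bounded group of strong covariates accounts for more than half. Deleting one of the remaining covariates must therefore improve the criterion.

**Corollary 2.** *Under the conditions of Theorem 3, let $y=\beta^\top x+\varepsilon$, where $\varepsilon$ is independent of $x$ with a fixed law. Suppose $\liminf_n|\beta_j|>0$ for infinitely many $j$. There is $c_0>0$ such that, with probability tending to one, every fitted predictor that depends only on the covariates returned by GPS has FPR at least $c_0$ above that of the true CQF.*

**Remark 1.** Consider the design in Section 6.1 of XDW, with $p=5n$ and $\beta_j\propto(-1)^j/j$ for $j\le p/10$. Let $n\to\infty$, with the scale of $\beta$ converging to a nonzero limit. Then $(y,r)$ depends on $x$ through $\beta^\top x$, $x_1$, $x_2$ and at most ten variance covariates. Giving the latter fixed indices yields (B1)–(B2).

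For (B3), take the direction orthogonal to $\beta$ in the $(x_2,x_3)$-plane. Along it, $y$ is unchanged and the response probability is strictly monotone, under both of their mechanisms. Hence $r=I(\bar y\ne0)$ is correlated with $(x_2,x_3)$ in the limiting law, and $\ell_2+\ell_3$ has a positive limit. Theorem 3 therefore covers both of their error scenarios, and Corollary 2 covers the homoscedastic one. XDW's own experiment on this design uses screening without GPS.

## Conclusion

For independent normal covariates, joint distance correlation carries an implicit size penalty that does not vanish with the sample size. In single-index models this gives the exact decay threshold $1/(4k)$, which no rescaling that always rejects noise can improve. At the dimensions used by XDW, it makes GPS discard all but a bounded part of a square-summable signal with a linear component.

We have not treated correlated covariates, and the constants $K$ are not explicit. Whether the sample threshold is still exactly $1/(4k)$ when $d_n$ is close to $n$ remains open.

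## Appendix. Proofs

### Proof of Lemma 1

We use the Hilbert space form of distance covariance (Lyons 2013). Let
$$
\psi(v)=\sqrt2\,\{I(v>\cdot)-\Pr(\bar y>\cdot)\}\in L^2(\mathbb R).
$$
Then $E\psi(\bar y)=0$ and $\|\psi(v)-\psi(v')\|^2=2|v-v'|$. With $\kappa_d=\pi^{(d+1)/2}/\Gamma\{(d+1)/2\}$, we have $\|v\|=\kappa_d^{-1}\int_{\mathbb R^d}(1-\cos t^\top v)\|t\|^{-d-1}dt$. Writing primes for an independent copy and $(\cdot,\cdot)$ for the inner product, we get
$$
\mathcal V^2(x_S,\bar y)=-E\{\|x_S-x_S'\|\,(\psi(\bar y),\psi(\bar y'))\}
=\frac1{\kappa_d}\int\frac{\|Ee^{it^\top x_S}\psi(\bar y)\|^2}{\|t\|^{d+1}}\,dt. \tag{P.1}
$$

Put $u=t^\top b_S$. Given $z$, the variable $t^\top x_S$ is $N(uz,\|t\|^2-u^2)$ and independent of $\bar y$. The Hermite generating function gives
$$
Ee^{it^\top x_S}\psi(\bar y)=e^{-\|t\|^2/2}\sum_m\frac{(iu)^m a_m}{\sqrt{m!}},\qquad
a_m=\frac{E\{\mathrm{He}_m(z)\psi(\bar y)\}}{\sqrt{m!}}.
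$$
Here $a_m=0$ for $m<k$, $a_k\ne0$, and $\sum\|a_m\|^2\le C$ by Bessel's inequality.

The squared norm of the series is $\sum_{m\ge k}h_mu^{2m}$, with $h_k=\|a_k\|^2/k!$. Since $j!\,(2m-j)!\ge(m!)^2$, the Cauchy–Schwarz inequality gives $|h_m|\le C/m!$. In polar coordinates,
$$
\frac1{\kappa_d}\int\frac{(t^\top b_S)^{2m}e^{-\|t\|^2}}{\|t\|^{d+1}}\,dt
=g_d\,\frac{(1/2)_{m-1}(1/2)_m}{(d/2)_m}\,v_S^m .
$$
Thus (2.4) holds with $\eta_m=h_m(1/2)_{m-1}(1/2)_m$. We have $|\eta_m|/(1/2)_m=O(m^{-3/2})$, which also justifies termwise integration. If $v_S>0$, the integrand in (P.1) is nonnegative and not almost everywhere zero, so the sum is positive. ∎

### Proof of Lemma 2

(i) The terms of $A_d$ are positive and the first equals one. Hence $A_d$ and $(d+2)(A_d-1)$ decrease in $d$, and
$$
A_d=1+\frac7{16(d+2)}+O(d^{-2}).
$$
This gives the upper bound and the expansion of $\lambda_d$. Since $A_1<4/3$,
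$$
(d+1)A_{d+1}-dA_d\ge1-d(A_d-1)\ge1-3(A_1-1)>0 .
$$
So every $\lambda_d$ is positive, and the expansion gives $\lambda_d\ge c/d$.

(ii) Factor the first term out of (2.4). For $m\ge k+2$,
$$
(d/2+k)_{m-k}\ge(d/2)^2\,(1/2)_m/(1/2)_{k+2}.
$$
By (2.5) and the summability in Lemma 1, there are constants $C_0>0$ and $C_1$ with
$$
D(S)=\frac{C_0v_S^k}{\Lambda(d)}\Big\{1+\frac{C_1v_S}{d+2k}+O\Big(\frac{v_S^2}{d^2}\Big)\Big\}. \tag{P.2}
$$
When $j$ is added, the logarithm of the factor in braces changes by $O(b_j^2/d+\bar v/d)$. Now $b_j^2/d\le\bar v\log(1+b_j^2/v_S)$ and $1/d\le C\lambda_d$, which proves (2.6). ∎

### Proof of Theorem 1

A set with $v_S=0$ is not terminal, because adding an active covariate makes $D$ positive. We therefore assume $v_S>0$. Put $U_d=\sum_{i\le d}i^{-2\alpha}$ for all $d\ge1$.

*Part (i).* Here $1-2\alpha\ge\theta$. We first show that
$$
\log(U_{d+1}/U_d)\ge\theta\log(1+1/d)+cd^{-1-\theta}. \tag{P.3}
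$$
The left side decreases in $\alpha$, so it suffices to take $2\alpha=1-\theta$. Let $e_i=i^\theta-(i-1)^\theta$ and
$$
f_i=\frac{i^{\theta-1}}{e_i}=\Big\{\theta\int_0^1(1-t/i)^{\theta-1}dt\Big\}^{-1}.
$$
The $f_i$ increase strictly and lie in $[1,1/\theta]$. The ratio $M_d=U_d/d^\theta$ is the average of $f_1,\dots,f_d$ with weights $e_i$. Therefore
$$
M_{d+1}-M_d=\frac{e_{d+1}}{(d+1)^\theta}(f_{d+1}-M_d)\ge\frac{\theta}{d+1}\cdot\frac{f_2-f_1}{d^\theta},
$$
and (P.3) follows. In particular, $U_d/U_s\le(d/s)^\theta$ for $d\le s$.

Suppose $|S|=d$ and $T\not\subset S$. Let $j$ be the smallest index in $T\setminus S$. Then $j\le d+1$ and $v_S\le U_d/U_s$, so
$$
1+b_j^2/v_S\ge U_{d+1}/U_d .
$$
Also $\bar v\le d^{-1}\min[1,\{(d+1)/s\}^\theta]$. Since $1/2\le\theta<1$, this gives $\bar v\le2s^{\theta-1}d^{-\theta}$. By (P.3) and Lemma 2(i), the right side of (2.6) is at least
$$
(c-Cs^{\theta-1})\,d^{-1-\theta},
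$$
which is positive for large $s$. Hence every terminal set contains $T$.

If $S\supset T$ contains an inactive $j$, apply (2.6) to $S\setminus\{j\}$, where $\bar v\le1/s$. It gives $D(S\setminus\{j\})>D(S)$, so $S$ is not terminal. A terminal set exists, and it must be $T$.

*Part (ii).* Fix a small $\delta>0$. Let $S$ be terminal with $d=|S|$ large, and put $\mu=v_S/d$. The terminal conditions and Lemma 2 give
$$
b_j^2\ge(\theta-\delta)\mu\quad(j\in S),\qquad b_j^2\le(\theta+\delta)\mu\quad(j\in T\setminus S).
$$
The first inequality is immediate if $v_{S\setminus\{j\}}=0$.

It follows that $S\subset T$. Since $S$ contains an index that is at least $d$, we have $b_d^2\ge(\theta-\delta)\mu$. The second inequality then forces $S$ to contain every $j<\chi d$, where $\chi=\{(\theta-\delta)/(\theta+\delta)\}^{1/(2\alpha)}$. Thus
$$
\frac1{\theta-\delta}\ge\frac{\mu}{b_d^2}\ge\frac1d\sum_{j<\chi d}(j/d)^{-2\alpha}.
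$$
As $d\to\infty$ and then $\delta\to0$, the right side tends to $\int_0^1t^{-2\alpha}dt$, which may be infinite. This integral exceeds $1/\theta$ when $\alpha>1/(4k)$. Hence $d$ is bounded independently of $s$ and $p$.

*Sample version.* The distance variance of $\bar y$ is common to all $S$, so we may replace it in $\hat D$ by its population value. We claim that
$$
\max_{|S|\le d_n}|\hat D(S)-D(S)|=O_p(d_nn^{-1/5}). \tag{P.4}
$$

Truncate $\bar y$ at $\pm n^{1/4}$ and each covariate at $\pm\log n$. With probability tending to one, no observed covariate is altered. By Cauchy–Schwarz and (A1), the sample and population quantities change by $O_p(d_n^{1/2}n^{-1/4}\log n)$, uniformly in $S$.

After truncation, both sample quantities in $\hat D(S)$ are V-statistics of order four with kernels bounded by $Cd_n^{1/2}n^{1/4}\log n$. The bounded differences inequality and a union bound over at most $(p+1)^{d_n}$ sets give a deviation $O_p(d_nn^{-1/4}\log^{3/2}n)$. Since (2.5) is bounded away from zero, (P.4) follows.

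We also have $D(S)\ge c(v_S/d)^k$. This follows from (P.2) when $v_S/d$ is small, and from positivity and compactness otherwise. If $v_S>0$, then $v_S\ge d_n^{-2\alpha-1}$. By (A4), the relative error in (P.4) on such sets is $o_p(d_n^{-2\alpha-3})$, which the remainder in (2.6) absorbs.

Thus, with probability tending to one, (2.6) holds for $\hat D$, and every set with $v_S>0$ has a larger $\hat D$ than every set with $v_S=0$, among sets of size at most $d_n$. In particular $T\subset\hat{\mathcal F}_n$, and the proofs of (i) and (ii) apply. ∎

### Proof of Theorem 2

By (2.5) and Stirling's formula, $\log\mathcal V(x_S,x_S)$ changes by $O(d^{-2})$ when $d$ increases by one. So (2.6) also holds for $\mathcal V^2(x_S,\bar y)$, up to an added $O(d^{-2})$.

*Consequence of (a).* Take $\varepsilon$ uniform on $[-\tau,1-\tau]$ and $\varphi_0=-\gamma t$ with $t>1$, and let $\gamma\to-\infty$. By continuity, $\omega$ rejects noise for $\bar y=yI(y>t)$. For $S=\{1,\dots,d\}$, (P.1) gives
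$$
\mathcal V^2(x_S,\bar y)=2\int_0^\infty\Pr(\bar y>u)^2\,\mathcal E_d(u)\,du .
$$
Here $\mathcal E_d(u)=2E\|X-Y\|-E\|X-X'\|-E\|Y-Y'\|$, where $X$ has the law of $x_S$ given $\bar y>u$, $Y\sim N(0,I_d)$, and all four vectors are independent.

In one dimension, $\mathcal E_1$ is twice the integrated squared difference of the two distribution functions. Since $\bar y>u$ implies $x_1>t-1$, we get $\mathcal E_1(u)\ge(t-1)/2$. The other coordinates raise each expected distance by at most $\sqrt{2d}$, so $|\mathcal E_d(u)-\mathcal E_1(u)|\le2\sqrt{2d}$. Hence
$$
\mathcal V^2(x_S,\bar y)/\mathcal V^2(x_1,\bar y)\to1\qquad(t\to\infty)
$$
for every $d$. Requirement (a) therefore forces $\omega_{d+1}\le\omega_d$.

*Consequence of (b).* Apply (2.6) in the model of exponent one, with $v_S=1$ and $b_j=0$. It gives $\log(\omega_{d+1}/\omega_d)\le1/(2d)+O(d^{-2})$.

*Failure above $\alpha_*$.* Let $S\supset T$ have size $d\ge s$, and let $j\in S$ have the smallest $|b_j|$. Then $d\,b_j^2\le(1-2\alpha)_++o(1)$ as $s\to\infty$. With $h=0$ in case (a) and $h=1/2$ in case (b),
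$$
d\log\frac{D_\omega(S)}{D_\omega(S\setminus\{j\})}\le k(1-2\alpha)_+-\Big(k-\frac12\Big)+h+o(1).
$$
This is negative when $\alpha>\alpha_*$ and $s$ is large, so $S$ is not terminal.

*Attainment.* The proof of Theorem 1(i) uses only (2.6), the bounds $c/d\le\lambda_d\le\theta\log(1+1/d)$, and the inequalities $1/2\le\theta<1$ and $\theta\le1-2\alpha$.

For $\omega_d=1$, replace $(dA_d)^{1/2}$ in $\Lambda(d)$ by $d/g_d$. This sequence increases, since $g_{d+1}<g_{d+2}=g_d(d+1)/d$. Also $d/(2g_d^2)={}_2F_1(-\frac12,-\frac12;\frac d2;1)$ decreases. So the required bounds hold with the same $\theta$. Requirement (a) follows from the theorem of Kong et al. (2015) that $\mathcal V^2((X,Z),Y)\le\mathcal V^2(X,Y)$ whenever $Z$ is independent of $(X,Y)$.

For $\omega_d=d/g_d$, replace $\Lambda(d)$ by $\prod_{i=1}^{k-1}(d+2i)$. The bounds hold with $\theta=1-1/k$. To verify (b), take a fully observed Gaussian linear model. For a standard bivariate normal pair with correlation $\varrho$, Székely et al. (2007) give
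$$
\mathcal V^2=\frac4\pi\Big\{\varrho\arcsin\varrho+\sqrt{1-\varrho^2}-\varrho\arcsin\frac\varrho2-\sqrt{4-\varrho^2}+1\Big\}.
$$
Its series in $\varrho^2$ has positive coefficients. Comparison with (2.4) at $d=1$ shows that all $\eta_m$ are positive in this model. Hence $D_\omega(\{1,\dots,d\})=2\sum_m\eta_m/(d/2+1)_{m-1}$ decreases in $d$. ∎

### Proof of Theorem 3

*Notation.* For an $n\times n$ array $F$, let $\langle F\rangle$ be the average of its entries, let $\|F\|_m=\langle|F|^m\rangle^{1/m}$, and let $F^\circ$ be its doubly centered version. Products of arrays are entrywise.

Put $\psi_i=\psi(\bar y_i)-n^{-1}\sum_l\psi(\bar y_l)$ and $L_{il}=(\psi_i,\psi_l)$. Then $L$ is positive semidefinite, has zero row sums, and equals minus the doubly centered distance matrix of $\bar y$. For $|S|=d$, define
$$
(\delta_j)_{il}=x_{ij}-x_{lj},\qquad \Delta=\Big(\sum_{j\in S}\delta_j^2\Big)^{1/2},\qquad \sigma=\sqrt{2d},\qquad t_d=d\log(ep/d).
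$$
There are at most $e^{t_d}$ sets of size $d$, and $t_d$ increases in $d$. Up to a factor that does not depend on $S$,
$$
\hat D(S)=N/\sqrt W,\qquad N=-\langle L\Delta\rangle\ge0,\qquad W=\|\Delta^\circ\|_2^2 .
$$

All bounds below hold with probability tending to one, simultaneously for $K\le|S|\le d_n$. The symbol $o(1)$ denotes a quantity that can be made smaller than any prescribed constant, in this sense, by taking $K$ large.

By (A1), $\|L\|_2\le C$, $n^{-1}\sum_iL_{ii}\le C$ and $\max_iL_{ii}\le n^{1/3}$. Since $p\le n^C$, Markov's inequality with high moments shows that the average of any fixed polynomial in $(\delta_j,\delta_{j'})$ converges to its Gaussian expectation, uniformly in $j,j'$.

*Step 1: close pairs are rare.* Call a pair $i\ne l$ close if $\Delta_{il}^2\le d/2$. Given observation $l$, this has probability at most $\Pr(\chi^2_d\le d/2)\le e^{-cd}$.

For $d<n^{1/6}$, Hoeffding's (1963) inequality for U-statistics and a union bound show that the fraction of close pairs is at most $e^{-cd}+C(d\log n/n)^{1/2}$.

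For $d\ge n^{1/6}$, consider a fixed forest with $m$ edges on the observations. Removing leaves one at a time shows that all its edges are close with probability at most $e^{-cdm}$. There are at most $n^{2m}$ such forests. A union bound with $m=\lceil C\log(ep/d)\rceil$ excludes them for all $S$, so fewer than $2m$ observations belong to close pairs. The fraction of close pairs is then at most $Ct_d^2/(dn)^2$.

In both cases,
$$
d^2\langle I_{\rm close}\rangle=o(1). \tag{P.5}
$$

*Step 2: the effect of a deletion on distances.* For $j\in S$, put $\xi_j=\Delta-(\Delta^2-\delta_j^2)^{1/2}$. Then $0\le\xi_j\le|\delta_j|$, $\Delta\xi_j\le\delta_j^2$ and $2\Delta\xi_j=\delta_j^2+\xi_j^2$. Summing over $j$ gives the exact identity
$$
\sum_{j\in S}\xi_j=\frac\Delta2+\frac H2,\qquad H=\frac1\Delta\sum_{j\in S}\xi_j^2, \tag{P.6}
$$
where $H=0$ on the diagonal. We claim that
$$
\max_{j\in S}\|2\sigma\xi_j-\delta_j^2\|_2=o(1),\qquad \|\sigma H-3/2\|_2=o(1). \tag{P.7}
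$$

On close pairs, $\sigma\xi_j$, $\delta_j^2$ and $\sigma H$ are at most $d$, so (P.5) disposes of them. The diagonal is negligible. On the other pairs, $\Delta>\sigma/2$. With $w=\Delta^2/\sigma^2-1$, we have there
$$
|2\sigma\xi_j-\delta_j^2|=|2(\sigma-\Delta)\xi_j+\xi_j^2|\le4|w|\delta_j^2+2\delta_j^4/d,\qquad |\sigma/\Delta-1|\le2|w| .
$$

Consider the arrays $w=(2d)^{-1}\sum_{j\in S}(\delta_j^2-2)$ and $d^{-1}\sum_{j\in S}(\delta_j^4-12)$. Expanding their squares shows that both have $\|\cdot\|_2^2\le C/d+o(1)$. Their higher norms are bounded by Minkowski's inequality, so by interpolation every fixed norm is $o(1)$. Since
$$
\sigma H=\frac\sigma\Delta\cdot\frac1{8d}\sum_{j\in S}(2\sigma\xi_j)^2,
$$
Hölder's inequality gives (P.7).

*Step 3: $W\ge1/2-o(1)$.* The statistic $W$ is the V-statistic with nonnegative kernel $(\Delta_{13}-\Delta_{14}-\Delta_{23}+\Delta_{24})^2/4$. The mean of this kernel is (2.5), which tends to $1/2$. Its second moment is bounded uniformly in $d$, by Gaussian concentration.

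Discard the terms with repeated indices. Hoeffding's representation of a U-statistic as an average of independent sums, together with $e^{-v}\le1-v+v^2/2$ for $v\ge0$, bounds the probability of a downward deviation $\epsilon$ by $e^{-cn\epsilon^2}$. Since $t_{d_n}=o(n)$, a union bound proves the claim.

*Step 4: $\sigma N\le\ell+o(1)$.* Condition on $\mathcal G=\{(z_i,\bar y_i)\}_{i\le n}$. The $x_{iS}$ are then independent $N(B_Sz_i,I-B_SB_S^\top)$ vectors. For $i\ne l$,
$$
E(\Delta_{il}\mid\mathcal G)=f\{B_S(z_i-z_l)\},\qquad f(v)=E\|v+G\|,\qquad G\sim N\{0,2(I-B_SB_S^\top)\}.
$$
Put $w_v=\|v+G\|^2/\sigma^2-1$. Direct calculation gives $Ew_0=O(1/d)$ and
$$
E(w_v-w_0)=\frac{\|v\|^2}{\sigma^2},\qquad
|E(w_v^2-w_0^2)|\le\frac{C(1+\|v\|^4)}{d^2},\qquad
E|w_v|^3\le\frac{C(1+\|v\|^6)}{d^{3/2}}.
$$
Since $\sqrt{1+w}=1+w/2-w^2/8+O(|w|^3)$ on $[-1,\infty)$,
$$
f(v)=f(0)+\|v\|^2/(2\sigma)+O\{(1+\|v\|^6)/d\}.
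$$
Using $f(0)\le\sigma$, $\|B_S\|_{\rm op}\le1$ and the zero row sums of $L$, we obtain
$$
\sigma E(N\mid\mathcal G)\le\Big\|\frac1n\sum_iz_i\otimes\psi_i\Big\|^2+\frac{Cd}n+\frac C{\sqrt d}=\ell+o(1). \tag{P.8}
$$
The last equality is the law of large numbers, because $\ell=\|E\,z\otimes\psi(\bar y)\|^2$. In particular $\ell\le C$.

It remains to control the fluctuation of $N$. As a function of the matrix $(x_{iS})$, it is $Cn^{-1/2}$-Lipschitz in Frobenius norm. For $d<n^{1/6}$, Gaussian concentration and a union bound give
$$
N-E(N\mid\mathcal G)\le C(d\log n/n)^{1/2}=o(1/\sigma). \tag{P.9}
$$

For $d\ge n^{1/6}$, use the representation
$$
N=\frac1{2\sqrt\pi}\int_0^\infty\langle Le^{-u\Delta^2}\rangle u^{-3/2}du .
$$
The integrand is nonnegative, since both matrices are positive semidefinite. Split the integral at $u_0=4(\log n)/d$ into $N_{\rm low}+N_{\rm high}$. We have $e^{-u_0\Delta^2}\le n^{-2}$, except on the diagonal and on the $O(\log^2n)$ close pairs. Therefore
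$$
N_{\rm high}\le u_0^{-1/2}\langle|L|e^{-u_0\Delta^2}\rangle\le C\sqrt d/n=o(1/\sigma).
$$

Because Gaussian kernels are positive definite, there is a map $\Phi$ into a Hilbert space with
$$
\|\Phi(v)-\Phi(v')\|^2=\frac1{\sqrt\pi}\int_0^{u_0}(1-e^{-u\|v-v'\|^2})u^{-3/2}du\le2\sqrt{u_0}\,\|v-v'\|^2 .
$$
Then $N_{\rm low}^{1/2}=\|n^{-1}\sum_i\Phi(x_{iS})\otimes\psi_i\|$. Its squared Lipschitz constant is at most $C\sqrt{u_0}/n$, and its conditional mean is at most $E(N\mid\mathcal G)^{1/2}$. Gaussian concentration and a union bound give
$$
(\sigma N_{\rm low})^{1/2}\le\{\sigma E(N\mid\mathcal G)\}^{1/2}+C\big(t_d\sqrt{\log n}/n\big)^{1/2}.
$$
Condition (B4) and (P.8) complete the step.

*Step 5: the sum of the deletion effects.* Let $N_j$ and $W_j$ be the amounts by which $N$ and $W$ decrease when $j\in S$ is deleted. Thus
$$
N_j=-\langle L\xi_j\rangle,\qquad W_j=2\langle\Delta^\circ\xi_j^\circ\rangle-\|\xi_j^\circ\|_2^2 .
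$$
By (P.6), (P.7) and $\langle L\rangle=0$,
$$
\sigma N_j=\Big\|\frac1n\sum_ix_{ij}\psi_i\Big\|^2+o(1),\qquad
\sigma\sum_{j\in S}N_j=\frac{\sigma N}2+o(1). \tag{P.10}
$$
For each fixed $j$, the first expression is $\ell_j+o(1)$.

The norm $\|(\delta_j^2)^\circ\|_2$ is twice the sample variance of $x_j$. So (P.7) gives $\|\xi_j^\circ\|_2\le C/\sigma$ and $\sum_{j\in S}\|\xi_j^\circ\|_2^2=1/2+o(1)$. By (P.6),
$$
\sum_{j\in S}W_j=W+\langle\Delta^\circ H^\circ\rangle-1/2+o(1),\qquad \|H^\circ\|_2=o(1).
$$
With Step 3, it follows that
$$
\max_{j\in S}|W_j|/W\le C/\sigma,\qquad \sum_{j\in S}W_j/W\ge-o(1). \tag{P.11}
$$

*Step 6: the strong covariates survive screening.* We have $\ell_j\le C\|b_j\|^2$. By (B2)–(B3), there is a fixed $J$ with $\sum_{j>J}\ell_j\le\ell/8$ for large $n$. Put
$$
S_0=\{j\le J:\ell_j\ge\ell/(8J)\},\qquad\text{so that}\quad\sum_{j\in S_0}\ell_j\ge3\ell/4 .
$$
For $j\in S_0$, we have $\|Ee^{itx_j}\psi(\bar y)\|\ge|t|\ell_j^{1/2}-Ct^2$. By (P.1) and the law of large numbers, the value of $N$ at $\{j\}$ is bounded away from zero.

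For an arbitrary singleton $\{j\}$, the function $f$ of Step 4 is 1-Lipschitz, so $E(N\mid\mathcal G)\le C\|b_j\|+C/n$. The inequality in (P.9) holds at $d=1$, and the marginal values of $W$ converge uniformly to one positive constant. By (B2), all indices beyond some fixed $J'$ therefore rank below every element of $S_0$. Since $d_n\to\infty$, we get $S_0\subset\hat{\mathcal F}_n$.

*Step 7: no large set is terminal.* Suppose $S$ is terminal and $|S|\ge K$.

If $j\in S_0\setminus S$, apply Steps 4 and 5 to $S\cup\{j\}$. They give $N_j\ge c/\sigma$ and $N|W_j|/W\le C/\sigma^2$. Hence $\hat D(S\cup\{j\})>\hat D(S)$ for large $K$, contrary to (2.3). So $S_0\subset S$.

For every $j\in S$, (2.3) gives
$$
N-N_j<N(1-W_j/W)^{1/2}\le N\{1-W_j/(2W)\}.
$$
Sum over $j\in S\setminus S_0$, and use (P.11), $|S_0|\le J$ and $0\le\sigma N\le C$. This yields
$$
\sigma\sum_{j\in S\setminus S_0}N_j\ge-o(1).
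$$
On the other hand, (P.10) and Step 4 give
$$
\sigma\sum_{j\in S\setminus S_0}N_j=\frac{\sigma N}2-\sum_{j\in S_0}\ell_j+o(1)\le-\frac\ell4+o(1).
$$
By (B3), these bounds are incompatible for large $K$. ∎

### Proofs of Corollaries 1 and 2

Let $R(u)=\min_mE\rho_\tau(\varepsilon+uZ-m)$, where $Z$ is standard normal and independent of $\varepsilon$. Conditioning on $x_S$ shows that every predictor depending only on $x_S$ has
$$
\mathrm{FPR}\ge R(\|\beta_{S^c}\|).
$$
The function $R$ is continuous and nondecreasing on $[0,\infty)$, and $R(0)$ is the risk of the true CQF. Also $R(u)>R(0)$ for $u>0$, because $t\mapsto E\rho_\tau(\varepsilon+t)$ is coercive and $Z$ has full support.

In Corollary 1, $r$ is independent of $z$ given $y$, the response probability is positive, and $\mathrm{Cov}(z,y)\ne0$. Hence $k=1$. Theorem 1(ii) gives $v_S\le K/U_s\to0$ with probability tending to one. The lower bound therefore tends to $R(\|\beta\|)=\min_mE\rho_\tau(y-m)$.

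In Corollary 2, fix $K+1$ indices with $\liminf_n|\beta_j|>0$. By Theorem 3, the output omits at least one of them with probability tending to one. Thus $\|\beta_{S^c}\|\ge c$, and we may take $c_0=R(c)-R(0)$. ∎

## References

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Dueck, J., Edelmann, D., Gneiting, T. and Richards, D. (2014). The affinely invariant distance correlation. *Bernoulli* 20, 2305–2330.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Kong, J., Wang, S. and Wahba, G. (2015). Using distance covariance for improved variable selection with application to learning genetic risk models. *Statistics in Medicine* 34, 1708–1720.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107, 1129–1139.

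Liu, K. and Ruan, F. (2024). On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics* 188, 40–58.

Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability* 41, 3284–3305.

Song, L., Smola, A., Gretton, A., Bedo, J. and Borgwardt, K. (2012). Feature selection via dependence maximization. *Journal of Machine Learning Research* 13, 1393–1434.

Székely, G. J. and Rizzo, M. L. (2013). The distance correlation t-test of independence in high dimension. *Journal of Multivariate Analysis* 117, 193–213.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35, 2769–2794.

Xiong, W., Deng, D. and Wang, D. (2025). Semiparametric model averaging for high-dimensional quantile regression with nonignorable nonresponse. arXiv:2509.00464.

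Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110, 411–430.

Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Annals of Statistics* 48, 3366–3394.
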